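\documentclass[10pt,twocolumn,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\sloppy

\title{The Cost of Parallelism in Virtual Queues: A Sharp Latency Bound for Dispersed Computing with Exponential Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jobs given by directed acyclic graphs (DAGs) can be scheduled in a broadcast network by keeping one virtual queue for each stage of a job. Keeping all stages takes exponentially many queues. Serializing the DAG takes few queues and loses no throughput, but gives up all parallelism. We study the tradeoff between these extremes for exponential processing and communication times. For every DAG, all rates and every policy, we prove that a job confined to $N$ stages has mean latency at least $\frac{\pi^2}{6}W/\ln(8N)$. Here $W$ is the total mean time of its operations, each on its fastest resource. The constant $\pi^2/6$ is optimal. On identical servers, for every sufficiently parallel DAG with $K$ tasks and for $\ln N\gg\ln K$, we construct a network of $N$ queues in which a lone job attains the bound asymptotically. If no operation is much longer than the average, the same law holds with $\ln(N/K)$ as the denominator, as soon as $N/K\to\infty$. Thus polynomially many stage queues give only a logarithmic speedup over serialization, and some jobs with $J^2$ tasks on $J$ servers need $2^{\Omega(J)}$ such queues to come within a constant factor of the optimal latency.
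\end{abstract}

\section{Introduction}
Dispersed computing spreads the tasks of a job over servers near the edge of a network. A scheduler for such a system should sustain a high arrival rate and finish each job quickly. It should also be small enough to implement, and for policies of Max-Weight type the basic measure of size is the number of virtual queues.

Yang, Pedarsani and Avestimehr \cite{ypa} gave throughput-optimal policies for this setting that account for communication. For DAG jobs in a broadcast network, they store each job in a queue indexed by its \emph{stage}, which records the work that remains. The number of stages can be exponential in the number of tasks. They observe that ordering the tasks in a chain removes this growth at no cost in throughput, but possibly at a large cost in latency \cite[Remarks 2--4]{ypa}. They leave low-complexity DAG scheduling and delay analysis as future directions.

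The full network and the chain are two extremes. One could hope that a small, well-chosen family of stages retains most of the parallelism of a job. This leads to two questions.
\begin{itemize}
\item How much faster than the chain can a network of $N$ virtual queues be?
\item Which stages should such a network keep?
\end{itemize}

The obstacle is the randomness of service times. Operations that run together can finish in any order, and the network needs a queue for every outcome. Let $h$ be the binary entropy function. An exponential operation of mean $\tau$ that has run for time $t$ carries uncertainty $h(e^{-t/\tau})$, which integrates to $\pi^2\tau/6$. A scheduler might try to reduce the joint uncertainty of many operations by starting, pausing and moving them in response to one another. We show that this gains nothing to first order.

Our contributions, for exponential service times and a job with $K$ tasks and total work $W$, are as follows.
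\begin{itemize}
\item Every policy that uses $N$ stages has mean latency at least $\frac{\pi^2}{6}W/\ln(8N)$. This holds for all DAGs, rates and loads (Theorem \ref{thm:lower}).
\item If the longest mean operation time is within a constant factor of the average, the denominator improves to $(1+o(1))\ln(N/K)$ as $N/K\to\infty$ (Theorem \ref{thm:local}).
\item We convert any static schedule into a virtual queueing network (Theorem \ref{thm:upper}). For a lone job it matches these bounds, constant included, if the schedule is sufficiently parallel and has total work $(1+o(1))W$. Matching the first bound also requires $\ln N\gg\ln K$ (Theorem \ref{thm:sharp}).
\item With $K(J+1)$ further queues, where $J$ is the number of servers, this network is stable at every arrival rate below capacity and keeps its latency in light traffic (Proposition \ref{prop:throughput}).
\end{itemize}
Section \ref{sec:general} extends the lower bound to the slotted model of \cite{ypa}, with an explicit error term.

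\vspace{0.2cm}
\textbf{Related Work:} Work on DAG scheduling with random service times falls into two groups. The first concerns streams of jobs and throughput. Max-Weight is due to \cite{te}. Stage queues were used in \cite{pwz14} to avoid synchronization problems, and \cite{ypa} added communication. Fork-join networks instead split a job into pieces that must later be matched; see \cite{pwz17} for flexible cooperative servers. The capacity of DAG computation over general networks is studied in \cite{vldm,li26}.

The second group concerns the completion time of one job. The Markov chain of stages for exponential activities appears in \cite{ka}. Optimal stage-dependent policies for unrelated workers are studied in \cite{mal}, and approximations with limited adaptivity in \cite{lr,cdfks}. Limiting adaptivity does not limit the number of stages that a job can reach. We know of no earlier latency lower bound in terms of that number.

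Several of our tools are classical. The edge-isoperimetric inequality \cite{harper} bounds the average degree of $N$ vertices of a hypercube by $\log_2N$. This suggests a logarithmic law, but a scheduler may spend its time at vertices of large degree. Entropy under thinning is studied in \cite{hjk}, and Lemma \ref{lem:potential}(b) is an entropy dissipation identity of the usual kind. The integral giving $\pi^2/6$ is the sum of the two cumulative entropies \cite{rcvw,dl} of an exponential variable. Our construction uses list scheduling \cite{graham} and random delays \cite{lmr}. The main new step is the monotonicity in Lemma \ref{lem:potential}(a).

\textbf{Notation.} Entropy $H$ and binary entropy $h$ are in nats. We write $\zeta=\pi^2/6$, so that
\begin{equation}\label{eq:zeta}
\int_0^1\frac{h(u)}{u}\,du=\int_0^1\frac{-\ln(1-u)}{u}\,du=\zeta .
\end{equation}
For a set function $f$, let $\nabla_af(S)=f(S)-f(S\setminus\{a\})$, which is zero if $a\notin S$.

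\section{System Model}
\subsection{Computation Model}
A job is a DAG with $K$ tasks, and task $k$ has an output of size $c_k$. Each task consists of two \emph{operations}: it is processed, and then its output is broadcast. Processing can begin once the outputs of all parents have been broadcast. Let $A$ be the set of operations and $n=|A|=2K$.\footnote{Omitting the broadcasts of tasks without children changes only the set $A$.} The \emph{stage} of a job is its set of unfinished operations.

\subsection{Network Model}
There are $J$ servers. Each has a processor and a link, which we call resources. Server $j$ processes task $k$ at rate $\mu_{(k,j)}>0$. The server that finishes processing the task broadcasts the output at rate $b_j/c_k>0$. Time is continuous and service times are exponential. A resource serves one operation at a time, and an operation is served by one resource at a time. Preemption is allowed.

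Let $\tau_a$ be the smallest possible mean time of operation $a$. This is $\min_j1/\mu_{(k,j)}$ for processing task $k$ and $\min_jc_k/b_j$ for broadcasting its output. Put
\[
\tau(S)=\sum_{a\in S}\tau_a,\qquad W=\tau(A),\qquad \tau_{\max}=\max_a\tau_a .
\]
If the bandwidths $b_j$ are equal, then $W$ is the least mean latency of the serialized job. Section \ref{sec:general} makes the comparison for unequal bandwidths.

\subsection{Problem Formulation}
\begin{definition}\label{def:network}
A \emph{virtual queueing network} keeps each job in exactly one of finitely many queues. The queue determines the stage of the job and the server that holds each output awaiting broadcast. We count the exit as a queue.
\end{definition}

The full and the serialized DAG networks of \cite{ypa} are both of this form. In those networks a job pauses during a broadcast. Definition \ref{def:network} also lets broadcasts overlap with other operations, and our construction uses this freedom.

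A policy may be randomized and may use the whole history of the system. Fix one job, start the clock at its arrival, and let $R_t$ be its stage at time $t$. Its \emph{latency} is $T=\E\sigma$, where $\sigma=\inf\{t:R_t=\emptyset\}$.

\begin{definition}
A policy \emph{uses $N$ stages} if $R_t$ almost surely stays in a fixed family of at most $N$ sets. Every policy in a network of $N$ queues has this property.
\end{definition}

\begin{problem}
Let $T^*(N)$ be the least latency of a job that is alone in the system, over all virtual queueing networks with at most $N$ queues and all policies. How does $T^*(N)$ depend on $N$?
\end{problem}

\section{Latency Lower Bound}\label{sec:lower}
Under any policy, an unfinished operation $a$ completes with some intensity $x_a(t)\in[0,1/\tau_a]$. Dynkin's formula gives
\begin{equation}\label{eq:dynkin}
f(R_0)-\E f(R_{\sigma'})=\E\int_0^{\sigma'}\sum_ax_a(t)\nabla_af(R_t)\,dt
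\end{equation}
for every set function $f$ and every stopping time $\sigma'$ of finite mean. This is the only property of the model used in this section. In particular, other jobs may be present.

We may assume $T<\infty$. The \emph{occupation law} of the job is
\[
\nu(S)=\frac1T\,\E\int_0^\sigma\mathbf 1\{R_t=S\}\,dt .
\]

\begin{theorem}\label{thm:lower}
For every DAG, all rates and every policy,
\begin{equation}\label{eq:entropy}
T\,\bigl(H(\nu)+\ln8\bigr)\ge\zeta W .
\end{equation}
In particular, a policy that uses $N$ stages has
\[
T\ge\frac{\pi^2}{6}\cdot\frac{W}{\ln(8N)} .
\]
\end{theorem}

\begin{proof}
Let $X_a$, $a\in A$, be independent exponential variables with means $\tau_a$, and put $U_t=\{a:X_a>t\}$. Then $S\cap U_t$ is what would remain of $S$ after time $t$ if all its operations ran at full speed, free of all constraints.

Let $m$ be a distribution on subsets of $A$ with $m(A)>0$. Let $m_t$ be the law of $S\cap U_t$, where $S\sim m$ is independent of $U_t$. For each fixed $S\subseteq A$, define
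\begin{equation}\label{eq:g}
g(S)=\int_0^\infty\E\bigl[-\ln m_t(S\cap U_t)\bigr]\,dt .
\end{equation}
Put $\Gamma(S)=\sum_a\nabla_ag(S)/\tau_a$. Appendix \ref{app:potential} proves the following properties.

\begin{lemma}\label{lem:potential}
The function $g$ is finite, and
\begin{enumerate}
\item[(a)] $\nabla_ag(S)\ge0$ for all $a$ and $S$;
\item[(b)] $\sum_Sm(S)\Gamma(S)=H(m)$;
\item[(c)] $g(S)\ge\zeta\,\tau(S)$ for all $S$.
\end{enumerate}
\end{lemma}

We have $\nu(A)>0$ and $\nu(\emptyset)=0$. Let $m$ give mass $1/2$ to $\emptyset$ and mass $\nu(S)/2$ to every other $S$. By (a), replacing each $x_a(t)$ by $1/\tau_a$ can only increase the right side of \eqref{eq:dynkin} for $f=g$. Since $\Gamma(\emptyset)=0$, part (b) gives
\begin{align}
g(A)-g(\emptyset)&\le T\sum_S\nu(S)\Gamma(S)=2TH(m)\nonumber\\
&=T\,\bigl(H(\nu)+2\ln2\bigr).\label{eq:drop}
\end{align}

It remains to bound $g(\emptyset)$. Let $q_t=\Prob(U_t\neq\emptyset)$. Then $m_t(\emptyset)\ge1-q_t/2$, and $-\ln(1-q/2)\le q\ln2$ on $[0,1]$ by convexity. Hence
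\[
g(\emptyset)\le\ln2\int_0^\infty q_t\,dt=\ln2\cdot\E\max_aX_a .
\]
The function $f(S)=\E\max_{a\in S}X_a$, with $f(\emptyset)=0$, is increasing in $S$. Conditioning on the first completion shows that $\sum_a\nabla_af(S)/\tau_a=1$ for $S\ne\emptyset$. So \eqref{eq:dynkin} gives $f(A)\le T$, and therefore $g(\emptyset)\le T\ln2$.

Combining this with \eqref{eq:drop} and $g(A)\ge\zeta W$ proves \eqref{eq:entropy}. If the policy uses $N$ stages, then $H(\nu)\le\ln N$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:entropy} does not refer to queues. Up to three bits, any record from which the stage can be read needs $\zeta/\ln2\approx2.37$ bits for each unit of the speedup $W/T$.
\end{remark}

\begin{example}
Take $J$ identical servers and $K=J^2$ tasks without edges, and let every operation have mean $1$. Then $W=2J^2$. Without a limit on stages, each server can process and broadcast $J$ tasks in sequence. Its finishing time has mean and variance $2J$, so the latency is at most $2J+\sqrt{J\cdot2J}<4J$.

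By Theorem \ref{thm:lower}, every network with polynomially many queues is slower by a factor $\Omega(J/\ln J)$. A network within a factor $C$ of the optimal latency needs at least $\frac18e^{\zeta J/(2C)}$ queues.
\end{example}

A long job needs many stages even when it is serialized. The next theorem removes this contribution. What matters is the number of stages per unit of work, $\omega=N\tau_{\max}/W$. A job visits $n+1$ stages, so $\omega\ge1$.

\begin{theorem}\label{thm:local}
There is an absolute constant $C$ such that every policy that uses $N$ stages has
\[
T\ge\frac{\zeta W}{\ln\omega+C\ln(2+\ln\omega)} .
\]
\end{theorem}

\begin{proof}
Rescale time so that $\tau_{\max}=1$. We need a version of Theorem \ref{thm:lower} for a part of a job, which is proved in Appendix \ref{app:segment}.

\begin{lemma}\label{lem:segment}
Suppose that $\tau_a\le1$ for all $a$, that $R_0$ is deterministic, and that $\sigma'$ is a stopping time with $\tau(R_0\setminus R_{\sigma'})\ge w>0$ almost surely. If $R_t$ stays in a fixed family of at most $e^\ell$ sets for $0\le t\le\sigma'$, where $\ell\ge2$, then
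\[
(\ell+2)\,\E\sigma'\ge\zeta w-4\ell^2 .
\]
\end{lemma}

Let $z=\max\{\ln\omega,z_0\}$ for a large absolute constant $z_0$, so that $N\le e^zW$. It suffices to prove $\zeta W/T\le z+O(\ln z)$. If $W<z^4$, this follows from Theorem \ref{thm:lower}.

Otherwise, put $B=z^3$ and $\ell=z+\ln(2z^4)$. Let $\sigma_i$ be the first time at which the completed work $\tau(A\setminus R_t)$ is at least $iB$. For $0\le i<\lfloor W/B\rfloor$, call $[\sigma_i,\sigma_{i+1}]$ block $i$. During this block the completed work lies in $[iB,(i+1)B+1)$ and grows by at least $B-1$.

Each stage lies in at most two of these ranges. Hence at most $2Ne^{-\ell}\le W/(zB)$ ranges contain more than $e^\ell$ stages. There are at least $(1-1/z)W/B$ blocks, so at least $(1-2/z)W/B$ of them have at most $e^\ell$ stages. Apply Lemma \ref{lem:segment} to each of these, conditionally on its first stage. Summing gives
\begin{align*}
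T&\ge\Bigl(1-\frac2z\Bigr)\frac WB\cdot\frac{\zeta(B-1)-4\ell^2}{\ell+2}\\
&=\frac{(1-O(1/z))\,\zeta W}{z+O(\ln z)} ,
\end{align*}
which is the required bound.
\end{proof}

\section{Queueing Network Construction}\label{sec:upper}
We now build networks that meet these bounds, starting from a schedule that ignores randomness.

\begin{definition}
A \emph{static schedule} assigns each task to a server, which gives each operation $a$ a resource and a mean time $t_a\ge\tau_a$. It also gives $a$ a half-open interval of length $t_a$ in $[0,T_0]$. The intervals respect precedence and are disjoint on each resource. Its \emph{work} is $W_0=\sum_at_a$ and its \emph{length} is $T_0$.
\end{definition}

\subsection{Queueing Network}
The construction runs about $d$ operations at a time. It staggers their starts so that the uncertainty is spread evenly over time, and it keeps only the likely stages and a way to finish from them.

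\begin{theorem}\label{thm:upper}
Fix a static schedule, $d\ge1$ and $0<\epsilon\le1/2$, and let $L=\ln(3nd/\epsilon)$. There is a virtual queueing network with $N$ queues in which a lone job has latency $T$, where
\begin{align}
\ln N&\le(1+2\epsilon)\,\zeta d+3L/\epsilon,\label{eq:size}\\
T&\le(1+2\epsilon)\,W_0/d+2LT_0/\epsilon.\label{eq:time}
\end{align}
The set of operations in service depends only on the queue that holds the job.
\end{theorem}

\begin{proof}
Every operation will use its resource from the static schedule. A stage therefore determines where all outputs are held, and one queue per stage suffices.

\emph{Step 1: windows.} Write $a\prec b$ if the interval of $a$ ends no later than that of $b$ begins. This partial order contains the precedence constraints and orders the operations of each resource. Every chain in it has total length at most $T_0$.

Put $G=L/\epsilon$ and $p=\lceil dG\rceil$. Give operation $a$ a \emph{window} of length $(G+L)t_a$. Place the windows greedily: open a window as soon as those of its $\prec$-predecessors have closed and fewer than $p$ are open. By the list scheduling bound \cite{graham}, the time needed is at most the total length divided by $p$ plus the length of a longest chain. All windows thus close by time
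\begin{equation}\label{eq:horizon}
(G+L)\Bigl(\frac{W_0}{p}+T_0\Bigr)\le(1+\epsilon)\frac{W_0}{d}+\frac{2LT_0}{\epsilon}.
\end{equation}

Choose a release time $r_a$ uniformly in the first $Gt_a$ time units of the window of $a$, independently for all $a$. Let $Y_a$ be the service time of $a$, which is exponential with mean $t_a$. Define the \emph{free process}
\[
Z_t=\{a:r_a+Y_a>t\}.
\]
Let $\mathcal E$ be the event that $Y_a\le Lt_a$ for all $a$. It fails with probability at most $ne^{-L}$. On $\mathcal E$, every operation finishes within its window.

\emph{Step 2: likely stages.} Given the release times, let $v(S)$ be the probability that $Z$ ever visits $S$. Set
\[
D=\frac{\zeta(d+1)}{1-\epsilon}+\frac L\epsilon,
\]
and call $S$ \emph{good} if $v(S)\ge e^{-D}/2$. The set $A$ is good. Since $\sum_Sv(S)=n+1$, there are at most $2(n+1)e^D$ good sets.

Fix $a$, and consider the set $Z_t$ entered at time $t=r_a+Y_a$. For each $b$, let $u_b=\min\{1,e^{-(t-r_b)/t_b}\}$. Put $y_b=u_b$ if $b\in Z_t$, and $y_b=1-u_b$ otherwise. The probability of ever visiting a set is at least the probability of being there at any specified time. Hence
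\[
v(Z_t)\ge\prod_by_b .
\]
If the window of $b$ has not opened by time $t$, then $y_b=1$. If it has closed and $\mathcal E$ holds, then $y_b\ge1-e^{-L}$. Since $ne^{-L}\le1/2$, on $\mathcal E$ we have $v(Z_t)\ge\Pi/2$, where $\Pi$ is the product of $y_a$ and the factors $y_b$ with $b\ne a$ whose windows are open at time $t$.

Condition on $r_a$ and $Y_a$. This fixes $t$ and the at most $p$ open windows, and the corresponding factors $y_b$ are independent. Given $r_b$, the mean of $y_b^{-\epsilon}$ is $u_b^{1-\epsilon}+(1-u_b)^{1-\epsilon}$. This is at least $1$, with equality when $t\le r_b$. The variable $(t-r_b)/t_b$ has density at most $1/G$. Averaging over $r_b$ therefore bounds the mean of $y_b^{-\epsilon}$ by $1+I/G$, where
\begin{align*}
I&=\int_0^1\frac{u^{1-\epsilon}+(1-u)^{1-\epsilon}-1}{u}\,du\\
&=\sum_{i\ge1}\Bigl(\frac1{i-\epsilon}-\frac1i\Bigr)\le\frac{\epsilon\zeta}{1-\epsilon}.
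\end{align*}
To obtain the series, integrate the first term directly and use $1/u=\sum_{i\ge0}(1-u)^i$ in the rest.

The factor $y_a=1-e^{-Y_a/t_a}$ is uniform on $(0,1)$, so $\E y_a^{-\epsilon}\le2$. Also $p/G\le d+1$. Markov's inequality now gives
\[
\Prob(\Pi<e^{-D})\le2\exp\Bigl(\frac{\epsilon\zeta(d+1)}{1-\epsilon}-\epsilon D\Bigr)=2e^{-L}.
\]
Take a union bound over $a$. With probability at least $1-3ne^{-L}=1-\epsilon/d$, the event $\mathcal E$ holds and $Z$ visits only good sets. Fix release times for which this remains true of the conditional probability.

\emph{Step 3: a policy.} Start each operation at its release time. Declare failure as soon as an operation $a$ has run for time $Lt_a$ without finishing, or the stage is not good. Until then, operations run only inside their windows, so the policy is feasible and follows $Z$. After a failure, serve the remaining operations one at a time, in a fixed order that extends $\prec$.

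The job finishes or fails by the time in \eqref{eq:horizon}. Failure has probability at most $\epsilon/d$, and by memorylessness it is followed by mean time at most $W_0$. This proves \eqref{eq:time}.

Let $\mathcal S$ be the family of stages visited with positive probability. Each is obtained from a good set by deleting at most one operation and then an initial segment of the fixed order. Thus $|\mathcal S|\le2(n+1)^3e^D$. Since $L\ge\ln(6n)$, we have $\ln2+3\ln(n+1)+2\zeta\le4L\le2L/\epsilon$. Together with $1/(1-\epsilon)\le1+2\epsilon\le2$, this proves \eqref{eq:size}.

\emph{Step 4: removing the clock.} Keep one queue for each $S\in\mathcal S$. Call a nonempty set $V$ of operations \emph{admissible} at $S$ if its members are ready to run, use distinct resources, and satisfy $S\setminus\{a\}\in\mathcal S$ for all $a\in V$. Every nonempty $S\in\mathcal S$ has an admissible set. Define $F(\emptyset)=0$ and
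\[
F(S)=\min_{V\text{ admissible}}\frac{1+\sum_{a\in V}F(S\setminus\{a\})/t_a}{\sum_{a\in V}1/t_a}.
\]
Then $\sum_{a\in V}\nabla_aF(S)/t_a\le1$ for every admissible $V$, with equality for a minimizer. At almost all times, the policy of Step 3 idles or serves an admissible set. By \eqref{eq:dynkin}, its latency is at least $F(A)$. Serving a minimizer at every stage has latency exactly $F(A)$, so it also satisfies \eqref{eq:time}.
\end{proof}

\subsection{Optimal Tradeoff}
The bounds now meet for each individual job, provided that the job has more parallelism than the network can use.

\begin{theorem}\label{thm:sharp}
Consider a sequence of jobs, server systems and budgets $N$. Suppose that they have static schedules with $W_0=(1+o(1))W$, and let $P=W/T_0$.
\begin{enumerate}
\item[(a)] If $\ln n=o(\ln N)$ and $\ln N\cdot\ln n=o(P)$, then
\[
T^*(N)=\Bigl(\frac{\pi^2}{6}+o(1)\Bigr)\frac{W}{\ln N}.
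\]
\item[(b)] If $\max_at_a=O(W/n)$, $N/n\to\infty$ and $\ln(N/n)\cdot\ln\ln(N/n)=o(P)$, then
\[
T^*(N)=\Bigl(\frac{\pi^2}{6}+o(1)\Bigr)\frac{W}{\ln(N/n)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bound in (a) is Theorem \ref{thm:lower}. In (b) we have $\omega=O(N/n)$, so Theorem \ref{thm:local} applies. For the upper bounds, fix $\epsilon\in(0,1/2]$.

(a) Take $d=(1-\epsilon)\ln N/((1+2\epsilon)\zeta)$ in Theorem \ref{thm:upper}. Since $P\le n$, eventually $d\le n$, and so $L=O(\ln n)=o(\ln N)$. By \eqref{eq:size}, the network eventually has at most $N$ queues. Also $LT_0=o(W/d)$, so its latency is at most $(1+2\epsilon+o(1))W/d$.

(b) Take $d=(1-\epsilon)\ln(N/n)/((1+2\epsilon)\zeta)$ and $B=\lceil d^2\rceil$. Sort the operations by their static starting times and cut the list into groups of $B$, the last possibly smaller. Every predecessor of an operation lies in the same group or an earlier one. Each group inherits a static schedule, and the lengths of these schedules sum to at most
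\[
T_0+(n/B)\max_at_a=T_0+O(W/d^2).
\]
The proof of Theorem \ref{thm:upper} applies unchanged to each group, now with $L=O(\ln d)$. Run the groups one after another. The total number of queues is at most $n\exp((1+2\epsilon)\zeta d+O(\ln d))$, which is eventually at most $N$. The latency is at most
\[
(1+2\epsilon)\frac{W_0}{d}+O(\ln d)\Bigl(T_0+\frac W{d^2}\Bigr),
\]
which is again $(1+2\epsilon+o(1))W/d$.

Letting $\epsilon\to0$ completes both parts.
\end{proof}

\begin{example}
Suppose that the servers are identical, and let $C_0$ be the largest total mean time of the operations along a path of the DAG. Treat each task and its broadcast as one unit. List scheduling then gives $W_0=W$ and $T_0\le W/J+C_0$. So every DAG has a static schedule with
\[
P\ge\tfrac12\min\{J,\,W/C_0\}.
\]
For the job in the example of Section \ref{sec:lower} and $N=K^c$ with fixed $c>1$, part (b) shows that the best speedup over serialization is $(6/\pi^2+o(1))(c-1)\ln K$.
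\end{example}

\section{Throughput-Optimal Policy}
The construction fixes one assignment of tasks to servers, which need not be best for throughput. We repair this by adding the serialized network of \cite{ypa}, which has $K$ processing queues and at most $KJ$ communication queues. Let jobs of the given type arrive in a Poisson process of rate $\lambda$, and let $\lambda^*$ be the capacity of the broadcast network. The serialized network has the same capacity \cite[Proposition 3 and Remark 4]{ypa}.

\begin{proposition}\label{prop:throughput}
Take a network from Section \ref{sec:upper} with latency $T$. After adding at most $K(J+1)$ queues, there is a policy, independent of $\lambda$, under which the system is positive recurrent for every $\lambda<\lambda^*$ and the stationary mean delay tends to $T$ as $\lambda\to0$.
\end{proposition}

\begin{proof}
A job that finds the system empty enters the given network. All other jobs enter the serialized network. The latter is frozen while the given network is occupied, and otherwise runs Max-Weight.

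Fix $\lambda_0<\lambda^*$ and let $\lambda\le\lambda_0$. The constants below do not depend on $\lambda$. Take an allocation that supports $\lambda_0$ with spare capacity, and add a small flow from each queue to the exit. This gives every queue a negative nominal drift. The standard Max-Weight comparison \cite{te} then bounds the drift of $\|Q\|_2^2$ in the serialized network by $C-\delta\|Q\|_1$, with $\delta>0$.

A nonempty serialized network always serves some job, and its routes are acyclic. So, from any fixed finite set of states, it empties within unit time with probability bounded away from zero. Together with the drift bound, this shows that the expected integral of $\|Q\|_1$ until the network empties, starting with $i$ jobs, is at most $C'i^2$.

A busy period begins with one job whose time $\sigma$ in the system has mean $T$ and finite variance. The number $i$ of arrivals during $\sigma$ has $\E i^2=O(\lambda)$, and their expected total wait during $\sigma$ is $\lambda\E\sigma^2/2$. Hence the expected total delay in a busy period is $T+O(\lambda)$. This also bounds its expected length, which proves positive recurrence. The expected number of jobs in a busy period is then $1+O(\lambda)$, and the renewal-reward theorem gives mean delay $T+O(\lambda)$.
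\end{proof}

\section{Towards More General Models}\label{sec:general}
\subsection{Slotted Time}
The model of \cite{ypa} has time slots and geometric service times. Several operations can finish in one slot, and only the stages at slot boundaries need queues. Let $p_a<1$ be the largest probability with which $a$ can finish in one slot. Define $W$ using $\tau_a=-1/\ln(1-p_a)$.

\begin{proposition}
If the stage at slot boundaries takes at most $N$ values, then the mean latency $T$, in slots, satisfies
\[
T\ln(8N)+n\ln(eT)\ge\zeta W .
\]
\end{proposition}

\begin{proof}
Realize a success probability $q\le p_a$ by an exponential clock of rate $-\ln(1-q)$ that runs during the slot. This gives a continuous-time process with latency $T_c\le T$, to which \eqref{eq:entropy} applies.

Its stage is determined by the stage at the start of the slot and by $n$ indicators, which tell whether each operation has finished since then. Let $s_a\le1$ be the expected time, before the job ends, for which the indicator of $a$ equals one. Subadditivity of entropy gives $H(\nu)\le\ln N+\sum_ah(s_a/T_c)$. Finally, since $T\ge1$,
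\[
T_c\,h(s_a/T_c)\le s_a\ln(eT/s_a)\le\ln(eT).\qedhere
\]
\end{proof}

If the slots are shortened by a factor $s$, then $W$ grows linearly in $s$, and the logarithmic error term becomes negligible. Some randomness is necessary: with deterministic service times, any static schedule visits at most $n+1$ stages.

\subsection{Unequal Bandwidths}
With unequal bandwidths, the fastest processor for a task need not have the fastest link. The serialized job then has latency $T_{\rm ser}=\sum_kw_k$, where $w_k=\min_j(1/\mu_{(k,j)}+c_k/b_j)$. This can be much larger than $W$. The speedup over serialization is still logarithmic.

\begin{proposition}\label{prop:bandwidth}
For all rates, every policy in a virtual queueing network with $N$ queues has $T_{\rm ser}/T\le(12/\pi^2)\ln(8N)$.
\end{proposition}

\begin{proof}
If task $k$ is processed on a server $j$ with $1/\mu_{(k,j)}\ge w_k/2$, say that it \emph{closes} when its processing ends. Otherwise $c_k/b_j\ge w_k/2$, and we say that it closes when its broadcast ends. Task $k$ thus closes with intensity at most $2/w_k$. The queue determines the set of tasks that have not closed, and this set is empty by the time the job ends. Apply Theorem \ref{thm:lower} to this set, with $\tau_k=w_k/2$.
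\end{proof}

\subsection{Cooperation and Splitting}
If several servers may work on one task with additive rates, Section \ref{sec:lower} holds with $\tau_a=1/\sum_j\mu_{(k,j)}$ for processing operations.

A fork-join network lies outside Definition \ref{def:network}, because one job can occupy many queues. Suppose that it has $N$ queues and splits a job into at most $r$ pieces, and that the numbers of pieces in the queues determine the stage. It then uses at most $\binom{N+r}{r}$ stages, so
\[
\frac WT\le\frac6{\pi^2}\ln\biggl(8\binom{N+r}{r}\biggr).
\]
Such a network can obtain a large speedup from few queues only by synchronizing many pieces of each job.

\section{Conclusion}
Under exponential service times, a network of $N$ stage queues has $W/T\le(6/\pi^2)\ln(8N)$, whatever the policy. For the sufficiently parallel jobs of Theorem \ref{thm:sharp}, the constant is attained in light traffic, and $K(J+1)$ more queues secure full capacity. The exponential size of the DAG network of \cite{ypa} is therefore unnecessary for throughput but, in the worst case, unavoidable for latency.

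We do not know whether $12/\pi^2$ in Proposition \ref{prop:bandwidth} can be replaced by $6/\pi^2$. The exact tradeoff at a fixed positive load, where our lower bounds still apply, also remains open, as does the tradeoff for other service time distributions.

\appendices
\section{Proof of Lemma \ref{lem:potential}}\label{app:potential}
Write $f_t=-\ln m_t$. For $t>0$ and every $Y\subseteq A$, we have $m_t(Y)\ge m(A)\Prob(U_t=Y)>0$. Hence $f_t(Y)=O(1+\ln(1/t))$ as $t\to0$, and $f_t(Y)=O(t)$ as $t\to\infty$. Both $\Prob(U_t\ne\emptyset)$ and $f_t(\emptyset)$ decay exponentially, so the integral \eqref{eq:g} is finite.

Deleting $a$ commutes with intersecting with $U_t$. Therefore
\begin{equation}\label{eq:grad}
\nabla_ag(S)=\int_0^\infty\E\,\nabla_af_t(S\cap U_t)\,dt .
\end{equation}

(a) Let $a\in S$ and $u=e^{-t/\tau_a}$. For a set $Y$ not containing $a$, put
\[
\alpha=\Prob\bigl(a\in S',\ (S'\setminus\{a\})\cap U_t=Y\bigr),\qquad S'\sim m .
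\]
The event $a\in U_t$ has probability $u$ and is independent of the event defining $\alpha$. Thus $m_t(Y\cup\{a\})=u\alpha$ and $m_t(Y)\ge(1-u)\alpha$. It follows that
\[
\nabla_af_t(Y\cup\{a\})\ge\ln\frac{1-u}{u}.
\]
The set $S\cap U_t$ contains $a$ with probability $u$, and otherwise $\nabla_af_t(S\cap U_t)=0$. Changing variables from $t$ to $u$ in \eqref{eq:grad} gives
\[
\nabla_ag(S)\ge\tau_a\int_0^1\ln\frac{1-u}{u}\,du=0 .
\]

(b) Let $S\sim m$. The Markov chain $S\cap U_t$ deletes each of its elements $a$ at rate $1/\tau_a$. Since $\sum_Y\dot m_t(Y)=0$, its forward equation gives, for $t>0$,
\begin{align*}
\frac{d}{dt}H(m_t)&=\sum_Y\dot m_t(Y)f_t(Y)\\
&=-\sum_a\frac1{\tau_a}\,\E\,\nabla_af_t(S\cap U_t).
\end{align*}
The function $H(m_t)$ is continuous, equals $H(m)$ at $t=0$, and tends to zero. Integrating over $t$ and using \eqref{eq:grad} proves (b).

(c) For fixed $S$, the set $S\cap U_t$ has entropy $\sum_{a\in S}h(e^{-t/\tau_a})$. By \eqref{eq:zeta}, this integrates to $\zeta\tau(S)$. Hence
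\begin{equation}\label{eq:kl}
g(S)=\zeta\,\tau(S)+\int_0^\infty\Delta_t(S)\,dt,
\end{equation}
where $\Delta_t(S)\ge0$ is the relative entropy of the law of $S\cap U_t$ with respect to $m_t$. \hfill$\square$

\section{Proof of Lemma \ref{lem:segment}}\label{app:segment}
We may assume $\E\sigma'<\infty$. Let $\mathcal S$ be the family of sets visited with positive probability during $[0,\sigma']$, so that $|\mathcal S|\le e^\ell$. Every member other than $R_0$ is obtained from another member by deleting one operation. List the members by decreasing size. Each then lacks at most one operation that all earlier members contain. So fewer than $e^\ell$ operations can finish by time $\sigma'$.

Remove all other operations from the process, and call the remaining ground set $A$. Now $R_0=A$ and $|A|\le e^\ell$.

Let $\nu$ be the occupation law on $[0,\sigma']$. Let $m$ be the mixture that gives weight $1-1/\ell$ to $\nu$ and weight $1/\ell$ to the uniform law on $\mathcal S$. Then $H(m)\le\ell$, and $m(S)\ge e^{-2\ell}$ for all $S\in\mathcal S$. By Lemma \ref{lem:potential}(a), $\Gamma\ge0$. So \eqref{eq:dynkin} and Lemma \ref{lem:potential}(a) and (b) give
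\begin{equation}\label{eq:segment}
g(A)-\E g(R_{\sigma'})\le\frac{H(m)}{1-1/\ell}\,\E\sigma'\le(\ell+2)\,\E\sigma' .
\end{equation}

We next bound $g(S)$ from above for $S\in\mathcal S$. For all $Y$ we have $m_t(Y)\ge e^{-2\ell}\Prob(S\cap U_t=Y)$, so $\Delta_t(S)\le2\ell$ for every $t$.

For $t\ge\ell+1$, we have $q_t=\Prob(U_t\ne\emptyset)\le e^{\ell-t}<1/2$. The nonempty sets $Y$ then contribute at most $2\ell q_t$ to $\Delta_t(S)$. The empty set contributes at most $-\ln(1-q_t)\le2q_t$. Therefore
\[
\int_0^\infty\Delta_t(S)\,dt\le2\ell(\ell+1)+\frac{2\ell+2}{e}\le4\ell^2,
\]
where the last step uses $\ell\ge2$.

By \eqref{eq:kl}, $g(R_{\sigma'})\le\zeta\tau(R_{\sigma'})+4\ell^2$, while $g(A)\ge\zeta\tau(A)$. The left side of \eqref{eq:segment} is thus at least $\zeta w-4\ell^2$. \hfill$\square$

\end{document}
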